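\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Pathwise Proof of Feasibility and Boundedness for Schur-Stable
Koopman Model Predictive Control with Bounded Disturbances and Intermittent Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measurement dropouts force a predictive controller to alternate between open-loop prediction and
abrupt state resets. For a soft-constrained Koopman controller of this kind, the main theorem of
Liu, Wu, Zhang, Du and Han gives recursive feasibility, an expected dissipation inequality,
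mean-square ultimate boundedness, and a probabilistic bound on the prediction error. This paper
gives a short elementary proof under the same standing hypotheses: a Schur-stable latent model,
bounded inputs, bounded disturbances, sensor noise and model residuals, and initial feasibility.
A convergent series bounds the states along every dropout sequence. One fixed point of the decision
space is then feasible for the online problem at all times, and the conclusions follow. The proof
uses no matrix inequalities, shifted control sequences, terminal compatibility conditions or
Lipschitz estimates of the value function. The drift constant is explicit and uniform over bounded
sets of initial conditions; in general, no constant serves all initial conditions.
\end{abstract}

\section{Introduction}

Model predictive control (MPC) of a nonlinear plant becomes a convex problem when the plant is
replaced by a linear Koopman predictor \cite{korda}, and the resulting model residual can be treated
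as a bounded disturbance \cite{zhang}. Intermittent measurements add a further difficulty, since the
prediction error accumulates during an outage and the nominal state jumps when the outage ends. For
linear plants, stochastic MPC with lost measurements is studied in \cite{mishra19,yan}.

Liu, Wu, Zhang, Du and Han \cite{liu} recently treated Koopman MPC under Markovian dropouts. Their
main result \cite[Theorem~2]{liu} is reached in several stages. Coupled Lyapunov inequalities, of the
type used for Markov jump systems \cite{costa}, first bound the prediction error in mean square
\cite[Theorem~1]{liu}. The classical shifted candidate \cite{mayne} is then checked in each
measurement mode using the terminal controller. A Lipschitz estimate of the value function accounts
for the resets. Finally, two-sided quadratic bounds on the value function and a second drift
argument give closed-loop boundedness.

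Two known ideas lead to a shorter route. First, a Schur-stable system with bounded forcing has
bounded trajectories \cite{kolmanovsky,jiang}. Hokayem, Chatterjee and Lygeros
\cite[Proposition~9]{hokayem} used the mean-square form of this fact to derive boundedness of
stochastic MPC from the input constraint; see also \cite[Section~4]{mishra18}. Second, relaxing the
initial-state constraint makes an MPC problem feasible at every state. K\"ohler and Zeilinger
\cite{kohler} developed this mechanism, and the proof of their Theorem~1 bounds the value function
from above by a fixed candidate. Moreover, a compact reachable set and a uniform error bound are
asserted in passing within the proof in \cite{liu}.

The observation of this paper is that these elementary bounds already imply the whole theorem, so
that the stages listed above can be omitted. The contributions are as follows, all for a
Schur-stable predictor with bounded inputs and bounded perturbations:
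\begin{itemize}
\item The prediction error and the true state are bounded explicitly along every mode sequence.
Mean-square ultimate boundedness follows with no condition on the transition probabilities.
\item Given initial feasibility, a single candidate is shown to be feasible at all times. This
yields all conclusions of \cite[Theorem~2]{liu} without its terminal compatibility conditions.
\item The drift constant is given by a formula that is quadratic in the size of the initial
condition, and this growth is shown to be unavoidable in general.
\end{itemize}
The particular constant in \cite[Theorem~1]{liu} plays no role in the proof. It is recovered in the
Appendix for completeness.

\emph{Notation:}
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|x\|_Q^2\triangleq x^TQx$.
The vector of ones is $\one$. Inequalities, absolute values and minima of vectors are componentwise.
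The spectral radius of $A$ is $\rho(A)$, and $\lambda_{\min}(Q)$ is the least eigenvalue of $Q$.
Empty sums are zero.

\section{Problem Formulation}

\subsection{Koopman Model and Standing Hypotheses}

The setting is that of \cite{liu}. The plant is
\begin{equation}
x_{k+1}=F(x_k,u_k)+w_k,\qquad u_k\in\mathcal U\triangleq\{u\mid u_{\min}\le u\le u_{\max}\},
\end{equation}
where $\mathcal U$ is compact. The encoder is $\Phi(x)=[x^T,\psi(x)^T]^T$, with $\psi$ globally
$1$-Lipschitz. The true latent state is $z_k\triangleq\Phi(x_k)$, so that $x_k=Cz_k$ for
$C=[I,\mathbf 0]$. The linear predictor has matrices $(A,B)$, and the measurement, when available, is
$x_{meas,k}$.

\begin{assumption}\label{ass}
The matrix $A$ is Schur stable, i.e., $\rho(A)<1$. There are constants $r_w$, $r_{sensor}$ and
$\varepsilon_{model}$ such that, at every step,
\[
\|w_k\|\le r_w,\qquad \|x_{meas,k}-x_k\|\le r_{sensor},\qquad
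\|\Phi(F(x_k,u_k))-Az_k-Bu_k\|\le\varepsilon_{model}.
\]
\end{assumption}

All of these hypotheses are in force in \cite{liu}. There, $\varepsilon_{model}$ is obtained by taking
the state to lie in a compact set $\mathcal X$. Schur stability is assumed in
\cite[Theorem~1]{liu}, on which both the controller and the proof of \cite[Theorem~2]{liu} rest.

\subsection{Single-Step Bounds in the Latent Space}

Define $d_k\triangleq z_{k+1}-Az_k-Bu_k$ and $v_k\triangleq z_k-\Phi(x_{meas,k})$. The next
estimate is \cite[Lemma~2]{liu}; its proof is supplied here.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass},
$\|d_k\|\le r_d\triangleq\sqrt2\,r_w+\varepsilon_{model}$ and
$\|v_k\|\le r_v\triangleq\sqrt2\,r_{sensor}$.
\end{lemma}

\begin{proof}
Both blocks of $\Phi$ are $1$-Lipschitz, so $\Phi$ is $\sqrt2$-Lipschitz. This bounds $v_k$. It also
gives $\|z_{k+1}-\Phi(F(x_k,u_k))\|\le\sqrt2\,r_w$, and adding the model residual bounds $d_k$.
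\end{proof}

\subsection{Switching Model for Intermittent Measurements}

Let $\theta_k=0$ if a measurement arrives at time $k$, and $\theta_k=1$ otherwise. The nominal state
$\bar z_k$ and the prediction error $e_k\triangleq z_k-\bar z_k$ obey
\begin{equation}\label{eq:switch}
\bar z_{k+1}=\begin{cases}\Phi(x_{meas,k+1}),&\theta_{k+1}=0,\\ A\bar z_k+Bu_k,&\theta_{k+1}=1,\end{cases}
\qquad
e_{k+1}=\begin{cases}v_{k+1},&\theta_{k+1}=0,\\ Ae_k+d_k,&\theta_{k+1}=1.\end{cases}
\end{equation}
In \cite{liu}, $(\theta_k)$ is a Markov chain with transition probabilities $p_{ij}$ and $p_{11}<1$.
In Section~\ref{sec:main} it may be any $\{0,1\}$-valued process, and it may depend on the
disturbances. The initial condition is arbitrary, and $r_0$ denotes a constant with
\begin{equation}\label{eq:r0}
\|z_0\|+\|e_0\|\le r_0 .
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Pathwise Envelopes for the Error and the State}

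Since $\rho(A)<1$, the norms $\|A^j\|$ decay geometrically, and
$G\triangleq\sum_{j\ge0}\|A^j\|$ is finite. Set
\begin{equation}\label{eq:radii}
r_e\triangleq\sup_{l\ge0}\Big(r_v\|A^l\|+r_d\sum_{j=0}^{l-1}\|A^j\|\Big)\le G\max\{r_v,r_d\},
\qquad
r_z\triangleq G\Big(r_d+\max_{u\in\mathcal U}\|Bu\|\Big).
\end{equation}

\begin{lemma}\label{lem:path}
Under Assumption~\ref{ass}, for every mode sequence, every input sequence in $\mathcal U$, and every
$k\ge0$,
\begin{equation}\label{eq:path}
\|e_k\|\le\|A^k\|\,\|e_0\|+r_e,\qquad \|z_k\|\le\|A^k\|\,\|z_0\|+r_z .
\end{equation}
If $\|e_0\|\le r_v$, then $\|e_k\|\le r_e$ for all $k$.
\end{lemma}

\begin{proof}
Let $s$ be the last time in $\{1,\dots,k\}$ with $\theta_s=0$, or $s=0$ if there is none. Unrolling
the recursions gives
\[
e_k=A^{k-s}e_s+\sum_{j=0}^{k-s-1}A^jd_{k-1-j},\qquad
z_k=A^kz_0+\sum_{j=0}^{k-1}A^j(Bu_{k-1-j}+d_{k-1-j}).
\]
Here $e_s=v_s$ unless $s=0$. Take norms and apply Lemma~\ref{lem:step} and \eqref{eq:radii}.
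\end{proof}

\subsection{Mean-Square Bounds on the Prediction Error}

\begin{definition}
A process $(\chi_k)$ has the property of global \textbf{mean-square ultimate boundedness (MSUB)} if
$\limsup_{k\to\infty}\E\|\chi_k\|^2$ is at most a finite constant independent of the initial
condition and the initial mode.
\end{definition}

\begin{theorem}\label{thm:error}
Under Assumption~\ref{ass}, for any mode process and any inputs in $\mathcal U$, the prediction error
has global MSUB, with
\[
\limsup_{k\to\infty}\E\|e_k\|^2\le r_e^2,\qquad \sup_{k\ge0}\E\|e_k\|^2\le(Gr_0+r_e)^2 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:path}, $\E\|e_k\|^2\le(\|A^k\|r_0+r_e)^2$, where $\|A^k\|\le G$ and $\|A^k\|\to0$.
\end{proof}

\subsection{Soft Constraints, Recursive Feasibility and Closed-Loop Boundedness}

For a confidence level $p\in(0,1)$, the controller uses the radius
\begin{equation}\label{eq:Rprob}
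R_{prob}\triangleq\frac{\bar E_x}{\sqrt{1-p}},\qquad\text{where }\bar E_x>0
\text{ and }\sup_{k\ge0}\E\|Ce_k\|^2\le\bar E_x^2 .
\end{equation}
Any such constant $\bar E_x$ is allowed, including the one chosen in \cite{liu}. Since $\|C\|=1$,
Theorem~\ref{thm:error} shows that every positive $\bar E_x\ge Gr_0+r_e$ qualifies, whatever inputs
the controller produces.

Let $\Delta_l$ be the vector of componentwise maxima of $|C(A^lv+\sum_{j<l}A^jd^{(j)})|$ over
$\|v\|\le r_v$ and $\|d^{(j)}\|\le r_d$, and let $l_k$ be the length of the current outage. The
truncated margins are $\Delta_{i|k}\triangleq\min(\Delta_{l_k+i},R_{prob}\one)$. The proof uses only
that
\begin{equation}\label{eq:margin}
0\le\Delta_{i|k}\le R_{prob}\one .
\end{equation}

The online problem $\mathcal P_k$ of \cite{liu} has predicted states $y=(y_0,\dots,y_N)$, predicted
inputs $\nu=(\nu_0,\dots,\nu_{N-1})$, and slacks $\epsilon=(\epsilon_1,\dots,\epsilon_{N-1})$ and
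$\epsilon_{init}$. It minimizes
\begin{align*}
J(y,\nu,\epsilon,\epsilon_{init})\triangleq{}&
\sum_{i=0}^{N-1}\big(\|y_i-z_{ref}\|_Q^2+\|\nu_i\|_R^2\big)+\|y_N-z_{ref}\|_{P_f}^2\\
&+\lambda_{init}^T\epsilon_{init}+\epsilon_{init}^TS_{init}\epsilon_{init}
+\sum_{i=1}^{N-1}\big(\lambda^T\epsilon_i+\epsilon_i^TS\epsilon_i\big)
\end{align*}
subject to
\begin{subequations}\label{eq:P}
\begin{align}
&y_{i+1}=Ay_i+B\nu_i,\quad \nu_i\in\mathcal U\quad(0\le i<N),\qquad y_N\in\mathcal Z_f,\label{eq:Pa}\\
&x_{\min}+\Delta_{i|k}-\epsilon_i\le Cy_i\le x_{\max}-\Delta_{i|k}+\epsilon_i,\quad
\epsilon_i\ge0\quad(1\le i<N),\label{eq:Pb}\\
&|y_0-\bar z_k|\le\epsilon_{init}.\label{eq:Pc}
\end{align}
\end{subequations}
Here $Q,R,P_f\succ0$, the vectors $\lambda,\lambda_{init}$ are positive, the matrices
$S,S_{init}\succeq0$ are diagonal, and $\mathcal Z_f$ is closed and convex (an ellipsoid in
\cite{liu}). The cost is nonnegative, continuous and coercive on the closed feasible set, so a
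minimizer exists whenever that set is nonempty. The applied input $u_k$ is the optimal $\nu_0$. The
optimal value, written $V_N^0(\bar z_k)$ in \cite{liu}, is denoted by
$V_k$.\footnote{These quantities are measurable. For each value of $l_k$, the optimal value is convex
in $\bar z_k$ and, by part~1 of the proof below, finite everywhere; hence it is continuous. The
minimizer is unique, because $J$ is strictly convex in $(y,\nu)$, and convex and strictly increasing
in each slack. It therefore has a closed graph and is a Borel function of $\bar z_k$.}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $R_{prob}$ be as in \eqref{eq:Rprob}, and suppose that
$\mathcal P_0$ is feasible. Then the following hold for any mode process.
\begin{enumerate}[1)]
\item \textbf{Recursive Feasibility}: $\mathcal P_k$ is feasible for every $k\ge0$.
\item \textbf{Expected Dissipation}: There is a constant $M_V<\infty$, common to all mode processes
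and all initial conditions satisfying \eqref{eq:r0}, such that for every $k\ge0$,
\begin{equation}\label{eq:diss}
\E[V_{k+1}\mid\bar z_k]-V_k\le-\lambda_{\min}(Q)\|\bar z_k-z_{ref}\|^2+M_V .
\end{equation}
\item \textbf{Closed-Loop MSUB and Probabilistic Safety}: The tracking error has global MSUB, with
$\limsup_{k\to\infty}\E\|z_k-z_{ref}\|^2\le(r_z+\|z_{ref}\|)^2$, and for every $k\ge0$,
\begin{equation}\label{eq:safe}
\Pr\big(\|Cz_k-C\bar z_k\|\ge R_{prob}\big)\le1-p .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textbf{1) Recursive Feasibility:}
Fix a feasible point $(y,\nu,\epsilon,\epsilon_{init})$ of $\mathcal P_0$. For $r\ge0$, keep its
states and inputs and replace its slacks:
\[
\xi(r)\triangleq\big(y,\ \nu,\ (\epsilon_i+R_{prob}\one)_{i},\ (\|y_0\|+r)\one\big).
\]
This point satisfies \eqref{eq:Pa}, which does not involve $k$. It satisfies \eqref{eq:Pb} at every
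$k$, since by \eqref{eq:margin} no margin can grow by more than $R_{prob}$. It satisfies
\eqref{eq:Pc} whenever $\|\bar z_k\|\le r$. Thus $\xi(\|\bar z_k\|)$ is feasible for $\mathcal P_k$,
whatever the value of $\bar z_k$. The closed loop is therefore defined for all $k$ with
$u_k\in\mathcal U$, and Lemma~\ref{lem:path} applies to it.

\medskip\noindent\textbf{2) Expected Dissipation:}
By \eqref{eq:path}, $\|\bar z_k\|\le\|z_k\|+\|e_k\|\le\bar r\triangleq Gr_0+r_z+r_e$ for all $k$.
Hence the single point $\xi(\bar r)$ is feasible at all times, and along every realization
\begin{equation}\label{eq:MV}
V_{k+1}+\lambda_{\min}(Q)\|\bar z_k-z_{ref}\|^2
\le J(\xi(\bar r))+\lambda_{\min}(Q)\,(\bar r+\|z_{ref}\|)^2\triangleq M_V .
\end{equation}
Taking the expectation given $\bar z_k$ and using $V_k\ge0$ yields \eqref{eq:diss}.

\medskip\noindent\textbf{3) Closed-Loop MSUB and Probabilistic Safety:}
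By \eqref{eq:path}, $\E\|z_k-z_{ref}\|^2\le(\|A^k\|r_0+r_z+\|z_{ref}\|)^2$, and $\|A^k\|\to0$.
Finally, as in \cite{liu}, Markov's inequality gives
$\Pr(\|Ce_k\|\ge R_{prob})\le\bar E_x^2/R_{prob}^2=1-p$.
\end{proof}

\begin{remark}
The closed-loop analysis of \cite{liu} takes $x_0$ in the compact set $\mathcal X$ and
$\|e_0\|\le r_v$, and derives its drift constant on a compact reachable set. One value of $r_0$, and
hence one $M_V$, covers all those initial conditions. The dependence on $r_0$ cannot be removed in
general. Take the noise-free plant $x_{k+1}=x_k/2+u_k$ with its exact model, $e_0=0$, a fixed
$R_{prob}$, and the admissible weight $S_{init}=0$. Then $J(\xi(r))$ is affine in $r$. Since
$V_1\ge0$, inequality \eqref{eq:diss} at $k=0$ forces
\[
M_V\ge\lambda_{\min}(Q)\|\bar z_0-z_{ref}\|^2-J\big(\xi(\|\bar z_0\|)\big).
\]
This grows quadratically in $\|\bar z_0\|$, which matches the order of \eqref{eq:MV}.
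\end{remark}

\begin{remark}
Like \cite[Theorem~2]{liu}, Theorem~\ref{thm:main} is a boundedness statement. The constants $M_V$ and
$r_z$ are worst-case values and are not claimed to vanish with the disturbances. Input-to-state
stability is a stronger property; it is proved in \cite{kohler} for uninterrupted state feedback,
with terminal conditions and an incremental Lyapunov function as the initial penalty. Also,
\eqref{eq:safe} bounds the deviation from the nominal state and does not by itself enforce the
softened state constraints.
\end{remark}

\section{Numerical Illustration}

The radius $r_e$ can be estimated for the gimbal example of \cite{liu} from the published constants
alone; no new simulation is involved. That example computes $R_{prob}=10.33^\circ$ at $p=0.95$ from
$p_{11}=0.8$, $r_w=0.002$, $r_{sensor}=0.012$, $\varepsilon_{model}=0$, and a solution of
\eqref{eq:LMI} below with $c_1=1.01$, $c_2=3.84$ and $\alpha=1.00$.

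For $i=1$, \eqref{eq:LMI} implies $A^TP(1)A\preceq a^2P(1)$ with
$a^2\triangleq(1-\alpha/c_2)/p_{11}$. Hence $\|A^j\|\le\kappa a^j$ with
$\kappa\triangleq\sqrt{c_2/c_1}$. Allowing a rounding error of $0.005$ in each of $c_1$, $c_2$ and
$\alpha$ gives $a\le0.9626$ and $\kappa\le1.956$, so
\[
r_e\le\kappa\sup_{l\ge0}\Big(a^lr_v+(1-a^l)\frac{r_d}{1-a}\Big)
\le\kappa\max\Big\{r_v,\frac{r_d}{1-a}\Big\}<0.148\text{ rad}<8.5^\circ .
\]
Under these idealized data and $\|e_0\|\le r_v$, Lemma~\ref{lem:path} therefore shows that the
probability in \eqref{eq:safe} is zero. The empirical 95th percentile reported in \cite{liu} is
$9.63^\circ$. If that figure measures $\|Ce_k\|$, then the simulated system does not satisfy the
idealized data; a nonzero model residual is one possible reason.

\section{Conclusion}

For a Schur-stable Koopman predictor with bounded inputs and bounded perturbations, and an initially
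feasible online problem, the guarantees of \cite[Theorem~2]{liu} follow from one convergent series,
one fixed feasible point, and Markov's inequality. The argument covers every dropout process and
does not need terminal compatibility.

\begin{thebibliography}{99}

\bibitem{korda} M. Korda and I. Mezi\'c. Linear predictors for nonlinear dynamical systems: Koopman
operator meets model predictive control. \emph{Automatica} 93 (2018), 149--160.

\bibitem{zhang} X. Zhang, W. Pan, R. Scattolini, S. Yu and X. Xu. Robust tube-based model predictive
control with Koopman operators. \emph{Automatica} 137 (2022), 110114.

\bibitem{mishra19} P. K. Mishra, D. Chatterjee and D. E. Quevedo. Stochastic predictive control under
intermittent observations and unreliable actions. arXiv:1911.03617.

\bibitem{yan} S. Yan, M. Cannon and P. J. Goulart. Stochastic output feedback MPC with intermittent
observations. arXiv:2009.11071.

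\bibitem{liu} G. Liu, T. Wu, L. Zhang, W. Du and M. Han. Koopman-based robust model predictive control
for nonlinear systems with stochastic intermittent measurements. arXiv:2609.02079.

\bibitem{costa} O. L. V. Costa, M. D. Fragoso and R. P. Marques. \emph{Discrete-Time Markov Jump
Linear Systems}. Springer, 2005.

\bibitem{mayne} D. Q. Mayne, J. B. Rawlings, C. V. Rao and P. O. M. Scokaert. Constrained model
predictive control: stability and optimality. \emph{Automatica} 36 (2000), 789--814.

\bibitem{kolmanovsky} I. Kolmanovsky and E. G. Gilbert. Theory and computation of disturbance
invariant sets for discrete-time linear systems. \emph{Mathematical Problems in Engineering} 4 (1998),
317--367.

\bibitem{jiang} Z.-P. Jiang and Y. Wang. Input-to-state stability for discrete-time nonlinear systems.
\emph{Automatica} 37 (2001), 857--869.

\bibitem{hokayem} P. Hokayem, D. Chatterjee and J. Lygeros. On stochastic model predictive control with
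bounded control inputs. arXiv:0902.3944.

\bibitem{mishra18} P. K. Mishra, D. Chatterjee and D. E. Quevedo. Output feedback stable stochastic
predictive control with hard control constraints. arXiv:1802.09209.

\bibitem{kohler} J. K\"ohler and M. N. Zeilinger. A model predictive control framework with robust
stability guarantees under unbounded disturbances. arXiv:2207.10216.

\end{thebibliography}

\appendix
\section{The Lyapunov Constant for Markovian Dropouts}

The ultimate bound in \cite[Theorem~1]{liu} is expressed through a scalar $\zeta>0$, matrices $P(0)$
and $P(1)$, and constants $\alpha,c_1,c_2>0$ satisfying
\begin{equation}\label{eq:LMI}
P(i)-p_{i1}(1+\zeta)A^TP(1)A\succeq\alpha I,\qquad c_1I\preceq P(i)\preceq c_2I,\qquad i=0,1 .
\end{equation}
It also involves a constant $M_w$ that bounds the mean of
\[
\eta_k\triangleq(1-\theta_{k+1})\|v_{k+1}\|_{P(0)}^2+\theta_{k+1}(1+\zeta^{-1})\|d_k\|_{P(1)}^2
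\]
given either value of $\theta_k$, so that $\E\eta_k\le M_w$ for all $k$. A finite $M_w$ exists by
Lemma~\ref{lem:step}. The drift computation below is a condensed form of the one in \cite{liu} and is
not used in Section~\ref{sec:main}.

\begin{proposition}
Let Assumption~\ref{ass} hold, and let $\Pr(\theta_{k+1}=1\mid e_k,\theta_k=i)=p_{i1}$. Then
\eqref{eq:LMI} has a solution. For every solution and every $M_w\ge\sup_k\E\eta_k$,
\[
\limsup_{k\to\infty}\E\|e_k\|^2\le\frac{c_2M_w}{c_1\alpha}.
\]
\end{proposition}

\begin{proof}
Choose $\zeta>0$ with $(1+\zeta)\rho(A)^2<1$. The matrix $P=\sum_{j\ge0}(1+\zeta)^j(A^j)^TA^j$
satisfies $P-(1+\zeta)A^TPA=I$, so $P(0)=P(1)=P$ solves \eqref{eq:LMI} with $\alpha=c_1=1$ and
$c_2=\|P\|$.

For any solution, put $W_k=\|e_k\|_{P(\theta_k)}^2$. Young's inequality in \eqref{eq:switch} gives
$W_{k+1}\le\theta_{k+1}(1+\zeta)\|Ae_k\|_{P(1)}^2+\eta_k$. Taking expectations and using
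\eqref{eq:LMI},
\[
\E W_{k+1}\le\E W_k-\alpha\E\|e_k\|^2+M_w\le(1-\alpha/c_2)\,\E W_k+M_w .
\]
Since $0<\alpha\le c_2$, iteration gives $\limsup_k\E W_k\le c_2M_w/\alpha$. The claim follows from
$c_1\|e_k\|^2\le W_k$.
\end{proof}

\end{document}
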